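\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\hs}{\hat\sigma}

\begin{document}
\title{\bf Root-$N$ Estimation of Heterogeneous Spatial Panel Models with Interactive Effects When $T$ Is Fixed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the mean coefficients of a heterogeneous spatial panel data model with interactive effects can be estimated at rate $\sqrt N$ from a fixed number of periods. Existing methods average unit-by-unit estimates and need $T\to\infty$. In the static model, dividing each unit's IV moment by the norm of its first-stage residuals removes the bias from network feedback exactly, without a parametric model for the coefficients or the errors. With $k$ covariates driven by $r$ factors, $T\ge r+3k+5$ periods suffice. When the model also has a heterogeneous time lag, a second estimator attains the same rate for fixed $T$, under normal errors with unit-specific variances and on networks of bounded degree. Both estimators have closed forms, are asymptotically normal and correctly centred, and come with consistent standard errors.
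\end{abstract}

\section{Introduction}

Regions, firms and households differ in how strongly they react to their neighbours, and all of them are exposed to aggregate shocks. Spatial panel models with unit-specific slopes and interactive effects are designed for this situation. Their usual summary is the population mean of the slopes, above all the mean spatial coefficient. The panels available for estimating it are often wide and short.

Existing methods need long panels. Pooling is inconsistent even without a time lag, because a unit's coefficients affect its neighbours' outcomes and hence its own regressor. The literature therefore follows Pesaran and Smith (1995) and averages separate time-series estimates. Aquaro et al.\ (2021) do so by quasi-likelihood, and Chen, Shin and Zheng (2022) by instrumental variables (IV) in a static model with factors. Chen, Cui, Sarafidis and Yamagata (2025), henceforth CCSY, add a time lag. Their Mean Group IV estimator is shown to be asymptotically normal when $N/T^2\to0$, while their application has $N=266$ and $T=18$. Methods for short spatial panels, in turn, impose common slopes. Table~\ref{tab} gives an overview.

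\begin{table}[h]
\centering\small
\caption{Comparison with the spatial panel literature}\label{tab}
\begin{tabular}{lcccl}
\hline
Paper & Heterogeneous slopes & Time lag & Factors & Periods\\
\hline
Kuersteiner and Prucha (2020) & no & yes & yes & fixed\\
Bai and Chen (2026) & no & yes & yes & fixed\\
Chen, Shin and Zheng (2022) & yes & no & yes & $T\to\infty$\\
CCSY & yes & yes & yes & $N/T^2\to0$\\
\textbf{This paper}, general errors & yes & no & yes & fixed\\
\textbf{This paper}, normal errors & yes & yes & yes & fixed\\
\hline
\end{tabular}
\end{table}

More is known when units do not interact. Chamberlain (1992) estimates mean slopes on exogenous regressors with fixed $T$. Pesaran and Yang (2024) and Tang and Yu (2026) treat heterogeneous autoregressive coefficients, whose mean is not identified by conditional mean restrictions alone (Lee, 2026). Masten (2018) identifies the distributions of coefficients on endogenous variables from many independent copies of a small simultaneous system. Higher-order bias corrections (Bonhomme et al., 2026; Beyhum et al., 2026) allow $T$ to grow slowly in likelihood models, but in general it must still grow.

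This paper derives moment conditions for the mean coefficients that hold exactly on a single network, at finite $N$ and $T$. To my knowledge, they give the first $\sqrt N$-consistent fixed-$T$ estimators in these models that leave the distribution of the slopes unspecified.

The static result rests on one observation. Feedback through the network divides a unit's structural residual and its first-stage residuals by the same scalar. Their ratio is affine in the unit's own coefficients, so independent coefficients can be replaced by their mean. The dynamic result applies the coding method of Besag (1974) along each unit's time path. After scaling by the inverse residual variance, the regression coefficients are unbiased for low-order polynomials in the slopes. Two further ingredients are borrowed. Instruments are centred by exchangeability, in the spirit of Borusyak and Hull (2023), and the covariance estimator is of the network HAC type of Kojevnikov et al.\ (2021).

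Throughout, $\|A\|$, $\|A\|_1$ and $\|A\|_\infty$ are the Frobenius, column sum and row sum norms, and $|A|$ is the entrywise absolute value. For $A$ of full column rank, $A^+=(A'A)^{-1}A'$. The projections on the column space of $A$ and on its complement are $P_A$ and $M_A$. For a random $U$, $\|U\|_{(a)}=(\E\|U\|^a)^{1/a}$. Positive constants $c$ and $C$ do not depend on $N$ or on the unit. All limits are taken as $N\to\infty$ with $T$ fixed.

\section{Model and Estimation Approach}

The model is that of CCSY:
\begin{equation}\label{model}
\begin{aligned}
y_{it}&=\psi_i s_{it}+\rho_i y_{i,t-1}+x_{it}'\beta_i+u_{it}, & s_{it}&=\textstyle\sum_{l=1}^N w_{il}y_{lt},\\
u_{it}&=\lambda_i'f_t+\phi_i'g_t+\varepsilon_{it}, & x_{it}&=\Gamma_i'f_t+v_{it}.
\end{aligned}
\end{equation}
The matrix $W=(w_{il})$ is known, $x_{it}$ has $k$ entries and $f_t$ has $r$. The unobserved factors $f_t,g_t$ are treated as fixed. The process starts from values $y_{i,-t_0}$ at an arbitrary date $-t_0\le0$, and periods $1,\dots,T$ are observed. Stacking these periods gives $y_i,s_i,u_i,\varepsilon_i,X_i,V_i$ and $F$, which has rank $r$. Write $\theta_i=(\psi_i,\rho_i,\beta_i')'=\theta+e_i$, where $\theta=\E\theta_i$ is the parameter of interest, and $\Psi=\mathrm{diag}(\psi_1,\dots,\psi_N)$. In the static model $\rho_i=0$, and it is dropped from $\theta_i$.

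\paragraph{The static model.}
Using $W$ only, assign to each unit $i$ a neighbour $j=j(i)$ and a third unit $p=p(i)$, which serves as a placebo. For $z\in\mathbb R^T$, let $\hat\pi_i(z),\hat\pi_j(z),\hat\pi_p(z)$ be the coefficients on $X_i,X_j,X_p$ in the least squares regression of $z$ on $(F,X_i,X_j,X_p)$. They are the three blocks of $A_i^+z$, where $A_i=M_F(X_i,X_j,X_p)$. The residual projection $Q_i=M_F-A_iA_i^+$ has rank $q_i=T-r-3k$. Define the $T\times2k$ instrument matrix $Z_i$ and the first-stage residual norm by
\[
Z_i'z=\begin{pmatrix}\hat\pi_i(z)-\hat\pi_p(z)\\ \hat\pi_j(z)-\hat\pi_p(z)\end{pmatrix},
\qquad \hs_i=\|Q_is_i\|.
\]
With $C_i=(s_i,X_i)$, the moment condition is
\begin{equation}\label{static}
\E\left[\frac{Z_i'(y_i-C_i\theta)}{\hs_i}\right]=0 .
\end{equation}
The weight $1/\hs_i$ cancels the feedback from $\theta_i$. Since the weight is itself correlated with the errors, it would invalidate ordinary instruments. Differencing against the placebo restores validity. For later use, let $\mathcal S_i=\{i,j,p\}$.

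\paragraph{The dynamic model.}
Call $i$ and $l$ linked if $w_{il}\ne0$ or $w_{li}\ne0$. Let $\mathcal S_i$ now consist of $i$ and all units within two links of it. Let $\mathcal T=\{2,5,\dots,3\lfloor T/3\rfloor-1\}$. Over $t\in\mathcal T$, regress $y_{it}$ on $f_t$, $f_{t+1}$ and
\begin{equation}\label{regs}
y_{lt}\ \ (l\in\mathcal S_i,\ l\neq i);\qquad y_{l,t-1},\ y_{l,t+1},\ x_{lt}\ \ (l=i\text{ or }l\text{ linked to }i);\qquad x_{i,t+1}.
\end{equation}
Let $A_i$ be the matrix of the regressors \eqref{regs} after the factors are projected out. Let $\hat\pi_i$ be their coefficient vector, $\hs_i$ the residual norm and $q_i$ the residual degrees of freedom. Put
\[
\hat\omega_i=\frac{q_i-2}{\hs_i^2},\qquad \hat c_i=\hat\omega_i\hat\pi_i,\qquad
\hat S_i=\frac{(q_i-2)(q_i-4)}{\hs_i^4}\,\hat\pi_i\hat\pi_i'-\hat\omega_i(A_i'A_i)^{-1}.
\]
Square brackets select the entries that belong to given regressors.

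Let $1/\tau_i$ be the variance of $\varepsilon_{it}$, and set $\bar\tau_n=\E\tau_i^n$, $\mu_{\psi}=\E\psi_i^2$, $\mu_{\rho}=\E\rho_i^2$ and $\mu_{\rho\beta}=\E(\rho_i\beta_{1i})$. With $a_{il}=(w_{il}+w_{li},\,-(W'W)_{il})'$, the moment conditions are
\begin{equation}\label{dynamic}
\begin{aligned}
&\E\hat c_i[y_{i,t-1}]=\bar\tau_1\rho,\qquad \E\hat c_i[x_{it}]=\bar\tau_1\beta,\qquad \E\hat c_i[x_{1i,t+1}]=-\bar\tau_1\mu_{\rho\beta},\\
&\E\sum_{l}a_{il}\,\hat c_i[y_{lt}]=\sum_{l}a_{il}a_{il}'\binom{\bar\tau_1\psi}{\bar\tau_1\mu_\psi},\qquad
\E\hat\omega_i=\bar\tau_1(1+\mu_\rho)+(W'W)_{ii}\,\bar\tau_1\mu_\psi,\\
&\E\hat S_i[y_{i,t-1},y_{i,t-1}]=\bar\tau_2\mu_\rho,\qquad \E\hat S_i[y_{i,t-1},x_{1it}]=\bar\tau_2\mu_{\rho\beta},
\end{aligned}
\end{equation}
where the sums run over $\mathcal S_i\setminus\{i\}$. These are $k+7$ linear equations in
\[
\vartheta=\big(\bar\tau_1\theta',\ \bar\tau_1\mu_\psi,\ \bar\tau_1(1+\mu_\rho),\ \bar\tau_1\mu_{\rho\beta},\ \bar\tau_2\mu_\rho,\ \bar\tau_2\mu_{\rho\beta}\big)' .
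\]
If $\mu_{\rho\beta}\ne0$, then $\bar\tau_1=\bar\tau_1(1+\mu_\rho)-(\bar\tau_2\mu_\rho)(\bar\tau_1\mu_{\rho\beta})/(\bar\tau_2\mu_{\rho\beta})$. Hence $\theta=\varphi(\vartheta)$ for a known rational function $\varphi$ that is smooth at $\vartheta$. In the static model, take $\vartheta=\theta$ and let $\varphi$ be the identity.

\paragraph{Feasible estimators.}
Both regressions depend on $F$ only through $P_F$. Suppose that $P_F=P(\eta)$, where $\eta=\E h(X_i)$ and the functions $P$ and $h$ are known. Let $\hat\eta=N^{-1}\sum_ih(X_i)$. Conditions \eqref{static} and \eqref{dynamic} both take the form $\E m_i(\vartheta,\eta)=0$, with $m_i(\vartheta,\eta)=b_i(\eta)-J_i(\eta)\vartheta$. The estimator is
\begin{equation}\label{est}
\hat\theta=\varphi(\hat\vartheta),\qquad \hat\vartheta=\hat J^+\,\frac1N\sum_{i=1}^Nb_i(\hat\eta),\qquad \hat J=\frac1N\sum_{i=1}^NJ_i(\hat\eta).
\end{equation}
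In the static model this is pooled IV with weights $1/\hs_i$.

\begin{remark}\label{rem:factors}\rm
Two familiar first steps have this form when $\E V_i=0$. If $\E\Gamma_i$ has rank $r$, take $h(X)=X$ and project on the $r$ leading eigenvectors of $\eta\eta'$. This uses the cross-sectional averages of Pesaran (2006) and allows any serial correlation in $v_{it}$. If instead $\E\Gamma_i\Gamma_i'$ is nonsingular and $\E V_iV_i'$ is proportional to $I_T$, take $h(X)=XX'$ and project on the $r$ leading eigenvectors of $\eta$. This is the principal components step of CCSY. In both cases $P$ is smooth near $\eta$, because the $r$th and $(r+1)$th eigenvalues differ.
\end{remark}

\section{Assumptions and Asymptotic Theory}

\subsection{Assumptions}

Let $\xi_i$ collect the coefficients, loadings, idiosyncratic errors and starting value of unit $i$, together with $\tau_i$ in the dynamic model. Call a density \emph{regular} if it is bounded by $C\exp(-c\|\cdot\|)$. The matrix $F$ and all distributions described as common do not depend on $N$.

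\begin{assumption}[sampling]\label{A1}
The $\xi_i$ are independent. Within each unit, $\theta_i$, $(\Gamma_i,\lambda_i,\phi_i)$, $(v_{it})_t$ and $(\varepsilon_{it})_t$ are mutually independent. For every $a$, the $a$th moments of $x_{it}$, $u_{it}$ and $y_{i,-t_0}$ are uniformly bounded.
\end{assumption}

\begin{assumption}[random coefficients]\label{A2}
The $\theta_i$ have a common distribution with bounded support and variance $\Sigma_\theta$. Moreover, $|\psi_i|\le\bar\psi$ and $|\rho_i|\le\bar\rho$.
\end{assumption}

\begin{assumption}[covariates and factors]\label{A3}
The $(\Gamma_i,V_i)$ have a common distribution, and $V_i$ has a regular density. The function $h$ is a polynomial. Near $\eta$, $P$ is a twice continuously differentiable map into the orthogonal projections of rank $r$, and $P(\eta)=P_F$.
\end{assumption}

\begin{assumption}[weighting matrix]\label{A4}
(a) $w_{ii}=0$ and $\|W\|_1+\|W\|_\infty\le C$.
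(b) For some $\varrho<1$, the matrix $B=\bar\rho I_N+\bar\psi|W|$ satisfies $\|B^n\|_1+\|B^n\|_\infty\le C\varrho^n$ for all $n$.
(c) $\sup_N\max_i\sum_l|w_{il}|\,1\{|w_{il}|<\delta\}\to0$ as $\delta\to0$.
\end{assumption}

\begin{assumption}[static model]\label{A5}
(a) $\bar\rho=0$, $T\ge r+3k+5$, and each $\varepsilon_i$ has a regular density.
(b) $|w_{i,j(i)}|\ge c$, and each unit belongs to at most $C$ of the sets $\mathcal S_i$.
(c) For large $N$, $\big\|N^{-1}\sum_i\E[\{\hat\pi_j(s_i)-\hat\pi_p(s_i)\}/\hs_i]\big\|\ge c$.
\end{assumption}

\begin{assumption}[dynamic model]\label{A6}
(a) $\phi_i=0$. The $\tau_i$ have a common distribution on $[c,C]$ and are independent of the $\theta_i$. The standardised errors $\tau_i^{1/2}\varepsilon_{it}$, $1\le t\le T$, are i.i.d.\ $N(0,1)$ and independent of the remaining components of $\xi_i$.
(b) Each unit has at most $\bar n$ links, and
\[
\lfloor T/3\rfloor\ge \bar n^2+(\bar n+1)(k+2)+k+2r+11 .
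\]
The matrix whose rows join rows $t$ and $t+1$ of $P(\cdot)$, for $t\in\mathcal T$, has constant rank near $\eta$.
(c) $\mu_{\rho\beta}\ne0$, and the smallest eigenvalue of $N^{-1}\sum_i\sum_{l\neq i}a_{il}a_{il}'$ is at least $c$.
\end{assumption}

The independence of the coefficients is the condition that CCSY also impose. The entries of $\theta_i$ may depend on each other, $\Gamma_i$ may depend on $(\lambda_i,\phi_i)$, and the starting values may depend on the coefficients and loadings. Assumption~\ref{A4}(b) holds if $\bar\rho+\bar\psi\max\{\|W\|_1,\|W\|_\infty\}<1$. Part (c) allows dense matrices with decaying weights. Nothing restricts how fast neighbourhoods grow with distance.

In the static model the errors may be skewed, nonstationary and serially dependent, and $g_t$ is never estimated. Assumption~\ref{A5}(c) is a relevance condition, which Proposition~\ref{prop:rel} verifies. The rank condition in Assumption~\ref{A6}(b) holds if the $2r$ factor regressors are linearly independent. On the other hand, the limit theory is more demanding than that of CCSY in several respects. It requires independent units, identically distributed $V_i$, densities, moments of all orders, and a factor space that can be recovered with fixed $T$.

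\subsection{Asymptotic Theory}

The first theorem concerns finite samples.

\begin{theorem}\label{thm:exact}
(a) Let $\rho_l=0$, let Assumption~\ref{A2} hold, and let $\bar\psi|W|$ have spectral radius below one. Suppose that the arrays $(\theta_l)_l$, $(V_l)_l$ and $(\Gamma_l,u_l)_l$ are mutually independent, and that the first two are i.i.d.\ over $l$. Suppose also that $A_i$ has full column rank and $\hs_i>0$ almost surely, and that $\E[\|Z_i\|(\|C_i\|+\|u_i\|)/\hs_i]<\infty$. Then \eqref{static} holds. The dependence of the errors across units and periods is unrestricted.

(b) Under Assumptions \ref{A1}--\ref{A4} and \ref{A6}(a)--(b), the conditions \eqref{dynamic} hold.
\end{theorem}

\begin{proposition}\label{prop:rel}
Let Assumptions \ref{A1}--\ref{A4} and \ref{A5}(a)--(b) hold. Suppose that $w_{il}\ge0$, $\psi_i\ge0$ and $\E(\beta_{1i}\mid\psi_i)\ge c$. Suppose also that the placebos are remote, in the sense that $N^{-1}\sum_i[W(I_N-B)^{-1}]_{i,p(i)}\to0$. Then Assumption~\ref{A5}(c) holds.
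\end{proposition}

To state the main result, treat $h$ and $\eta$ as vectors and define
\[
J=\frac1N\sum_i\E J_i(\eta),\qquad H=\frac1N\sum_i\E\,\partial_\eta m_i(\vartheta,\eta),\qquad \zeta_i=m_i(\vartheta,\eta)+H\{h(X_i)-\eta\},
\]
\[
R=\nabla\varphi(\vartheta)J^+,\qquad \Sigma_N=R\,\Var\Big(N^{-1/2}\sum_i\zeta_i\Big)R' .
\]
Let $\hat H,\hat\zeta_i,\hat R$ be the sample versions at $(\hat\vartheta,\hat\eta)$. Let $\mathcal N_i(L)$ contain the units that can be reached from $\mathcal S_i$ in at most $L$ steps $l\to l'$ with $|w_{ll'}|\ge1/L$. Write $i\sim i'$ if $\mathcal N_i(L)$ and $\mathcal N_{i'}(L)$ intersect. Choose $L=L_N\to\infty$ with $L_N\log L_N=o(\log N)$, and put
\[
\hat\Sigma=\hat R\Big(\frac1N\sum_{i\sim i'}\hat\zeta_i\hat\zeta_{i'}'\Big)\hat R' .
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A1}--\ref{A4} hold, together with Assumption~\ref{A5} in the static model or Assumption~\ref{A6} in the dynamic model. As $N\to\infty$ with $T$ fixed:
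\begin{enumerate}
\item[(a)] $\Sigma_N$ is bounded, $\sqrt N(\hat\theta-\theta)=O_p(1)$, and
\[
\sqrt N(\hat\theta-\theta)\stackrel{d}{\longrightarrow}N(0,\Sigma)
\]
along every subsequence on which $\Sigma_N\to\Sigma$;
\item[(b)] $\hat\Sigma-\Sigma_N\stackrel{p}{\longrightarrow}0$;
\item[(c)] $\Sigma_N-\Sigma_\theta$ is positive semi-definite for large $N$. Hence, if $\Sigma_\theta$ is nonsingular, $\hat\Sigma^{-1/2}\sqrt N(\hat\theta-\theta)\stackrel{d}{\longrightarrow}N(0,I)$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
The rate is the one that would be attained if every $\theta_i$ were observed. A short panel affects only the covariance matrix, through $\Sigma_N-\Sigma_\theta$. The heterogeneity and the spatial effects need not be small, and the instruments need not be strong relative to the noise. No individual $\theta_i$ is estimated consistently.
\end{remark}

\section{Illustration: Pairs and Circular Networks}

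Suppose that units are matched in pairs $(i,j)$ with $w_{ij}=w_{ji}=1$. Consider the static model without factors, with one zero-mean covariate and $\beta_i=1$. A unit change in $x_{jt}$ moves $s_{it}$ by $1/(1-\psi_i\psi_j)$ and $y_{it}$ by $\psi_i/(1-\psi_i\psi_j)$. Unweighted pooled IV with instruments $(x_{it},x_{jt})$ therefore converges to
\[
\E\Big[\frac{\psi_i}{1-\psi_i\psi_j}\Big]\Big/\,\E\Big[\frac1{1-\psi_i\psi_j}\Big].
\]
If $\psi_i$ equals $0$ or $0.9$ with equal probability, this limit is $0.68$, whereas $\psi=0.45$. By \eqref{scale} below, $1/\hs_i$ equals $1-\psi_i\psi_j$ times a variable that does not involve $\theta_i$. It cancels the denominators and removes the bias.

For the circular network in the simulations of CCSY, the matrix in Assumption~\ref{A6}(c) is $\mathrm{diag}(2,1/8)$. With $k=r=2$, Theorem~\ref{thm:main} requires $T\ge13$ in the static model and $T\ge99$ in the dynamic model, however large $N$ is. Neither bound has been optimised.

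\section{Concluding Remarks}

Inference on the mean coefficients of a heterogeneous spatial panel does not require $T$ to grow with $N$. In the static model, one reweighting of pooled IV gives exact moment conditions. In the dynamic model, the same conclusion holds under normal errors, with a larger fixed $T$. I do not know whether normality can be dropped there. The efficiency and finite-sample performance of the estimators are not studied here.

\section*{References}
{\small\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Aquaro, M., Bailey, N. and Pesaran, M. H. (2021). Estimation and inference for spatial models with heterogeneous coefficients: An application to US house prices. \emph{Journal of Applied Econometrics} 36, 18--44.
\item Bai, J. and Chen, J. C. (2026). Fixed-$T$ dynamic spatial panel model with common shocks. arXiv:2608.22499.
\item Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{Journal of the Royal Statistical Society B} 36, 192--236.
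\item Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Borusyak, K. and Hull, P. (2023). Nonrandom exposure to exogenous shocks. \emph{Econometrica} 91, 2155--2185.
\item Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.
\item Chen, J., Cui, G., Sarafidis, V. and Yamagata, T. (2025). IV estimation of heterogeneous spatial dynamic panel models with interactive effects. arXiv:2501.18467.
\item Chen, J., Shin, Y. and Zheng, C. (2022). Estimation and inference in heterogeneous spatial panels with a multifactor error structure. \emph{Journal of Econometrics} 229, 55--79.
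\item Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. \emph{Annals of Probability} 32, 1985--2028.
\item Kojevnikov, D., Marmer, V. and Song, K. (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222, 882--908.
\item Kuersteiner, G. M. and Prucha, I. R. (2020). Dynamic spatial panel models: Networks, common shocks, and sequential exogeneity. \emph{Econometrica} 88, 2109--2146.
\item Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.
\item Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. \emph{Review of Economic Studies} 85, 1193--1250.
\item Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74, 967--1012.
\item Pesaran, M. H. and Smith, R. (1995). Estimating long-run relationships from dynamic heterogeneous panels. \emph{Journal of Econometrics} 68, 79--113.
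\item Pesaran, M. H. and Yang, L. (2024). Heterogeneous autoregressions in short $T$ panel data models. arXiv:2306.05299.
\item Tang, X. and Yu, P. (2026). Estimation of random-coefficient dynamic panel data models with a fixed $T$. arXiv:2608.23988.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36, 299--303.
\end{list}}

\appendix
\refstepcounter{section}
\section*{Appendix A: Proofs of the Main Theoretical Results}

\noindent\textbf{Proof of Theorem \ref{thm:exact}(a).}
Since $y_i-C_i\theta=C_ie_i+u_i$, it suffices to show that $Z_i'C_ie_i/\hs_i$ and $Z_i'u_i/\hs_i$ have mean zero. Both are integrable.

Let $\Psi^0$ be $\Psi$ with $\psi_i$ replaced by zero, and let $K^0=W(I-\Psi^0W)^{-1}$. Solve the system with $\psi_is_i+X_i\beta_i$ treated as an additional shock to unit $i$. This gives
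\begin{equation}\label{cavity}
s_i=\tilde s_i+\gamma_i(\psi_is_i+X_i\beta_i),\qquad \gamma_i=K^0_{ii},\qquad \tilde s_i=\gamma_iu_i+\sum_{l\ne i}K^0_{il}(X_l\beta_l+u_l).
\end{equation}
Neither $\gamma_i$ nor $\tilde s_i$ involves $\theta_i$. By the matrix determinant lemma, $1-\psi_i\gamma_i=\det(I-\Psi W)/\det(I-\Psi^0W)$. Both determinants are positive, because $I-t\Psi W$ and $I-t\Psi^0W$ are invertible for all $t\in[0,1]$. As $Q_iX_i=0$, \eqref{cavity} yields
\begin{equation}\label{scale}
\frac1{\hs_i}=\frac{1-\psi_i\gamma_i}{\|Q_i\tilde s_i\|}.
\end{equation}
Write $e_i=(e_{\psi},e_{\beta}')'$. By \eqref{cavity} and \eqref{scale},
\[
\frac{C_ie_i}{\hs_i}
=\frac{e_\psi(\tilde s_i+\gamma_iX_i\beta_i)+(1-\psi_i\gamma_i)X_ie_\beta}{\|Q_i\tilde s_i\|}
=\frac{e_\psi(\tilde s_i+\gamma_iX_i\beta)+(1-\psi\gamma_i)X_ie_\beta}{\|Q_i\tilde s_i\|},
\]
because the two terms in $e_\psi e_\beta$ cancel. Thus $Z_i'C_ie_i/\hs_i$ is linear in $e_i$, with coefficients that are independent of $e_i$. Its mean is zero.

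Next, let $K=W(I-\Psi W)^{-1}$, so that
\begin{equation}\label{reduced}
s_i=\sum_lK_{il}(X_l\beta_l+u_l).
\end{equation}
Fix $l\in\{i,j\}$ and exchange $V_l$ with $V_p$, leaving the other $V$'s, the coefficients, the loadings and the errors unchanged. This preserves the joint distribution. The column space of $(F,X_i,X_j,X_p)$ equals that of $(F,V_i,V_j,V_p)$, so it does not change. By \eqref{reduced}, $s_i$ changes by $(V_p-V_l)(K_{il}\beta_l-K_{ip}\beta_p)$, which lies in that space. Hence $\hs_i$ does not change. Since $A_i=M_F(V_i,V_j,V_p)$, the maps $\hat\pi_l$ and $\hat\pi_p$ are exchanged. Therefore
\begin{equation}\label{swap}
\E\big[\{\hat\pi_l(z)-\hat\pi_p(z)\}/\hs_i\big]=0
\end{equation}
whenever $z$ is unaffected by the exchange and the ratio is integrable. Take $z=u_i$. \hfill$\Box$

\bigskip
Two auxiliary propositions are needed for the remaining proofs. They hold under Assumptions \ref{A1}--\ref{A4} and parts (a)--(b) of Assumption~\ref{A5} or \ref{A6}. Set $\nu=1$ in the static model and $\nu=4$ in the dynamic model. Counting regressors gives $q_i\ge2\nu+3$ in both. Let $d_i$ stack $(y_l,s_l,X_l)$ over $l\in\mathcal S_i$, and define
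\[
\chi_i=(1+\|d_i\|)^2(1+\|A_i^+\|)(1+1/\hs_i),\qquad
\Lambda_{il}=\sum_{l'\in\mathcal S_i}\big[(I+|W|)(I-B)^{-1}\big]_{l'l}.
\]
For a function $U$ of $(\xi_1,\dots,\xi_N)$, let $\Delta_lU$ be its change when $\xi_l$ is replaced by an independent copy.

\begin{proposition}\label{propA1}
(a) For every $a\geq1$, $\|d_i\|_{(a)}\le C_a$ and $\|\Delta_ld_i\|_{(a)}\le C_a\Lambda_{il}$.

(b) $\|\Lambda\|_1+\|\Lambda\|_\infty\le C$, and $\epsilon_L:=\sup_N\max_i\sum_{l\notin\mathcal N_i(L)}\Lambda_{il}\to0$ as $L\to\infty$. Each $i$ has at most $n_L=(CL)^{2L}$ units $i'\sim i$.

(c) $\E\chi_i^a\le C_a$ for $0<a<2\nu+3$. In particular, $A_i$ has full column rank and $\hs_i>0$ almost surely.
\end{proposition}

\noindent\textbf{Proof.}
(a) Let $z$ be the vector with entries $\max_{-t_0\le t\le T}\|y_{it}\|_{(a)}$, which are finite. By \eqref{model} and Minkowski's inequality, $z\le Bz+C\mathbf 1$ entrywise. Iterating gives $z\le C(I-B)^{-1}\mathbf 1\le C\mathbf 1$.

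Now let $z$ have entries $\max_t\|\Delta_ly_{it}\|_{(a)}$. For $i\ne l$, the differences start at zero and satisfy $\Delta_ly_{it}=\psi_i\Delta_ls_{it}+\rho_i\Delta_ly_{i,t-1}$. Hence $z_i\le(Bz)_i$ for $i\ne l$, while $z_l\le C$. It follows that $z_i\le C[(I-B)^{-1}]_{il}$. The bounds for the spatial lags follow on multiplying by $|W|$. The covariates in $d_i$ change only if $l\in\mathcal S_i$, and then $\Lambda_{il}\ge1$.

(b) The sets $\mathcal S_i$ have bounded size, and each unit lies in boundedly many of them. With Assumption~\ref{A4}, this gives the first claim. Let $W_L$ keep the entries of $W$ of absolute value at least $1/L$, and let $B_L=\bar\rho I+\bar\psi|W_L|$. For $n<L$, the rows of $(I+|W_L|)(I+B_L+\dots+B_L^n)$ indexed by $\mathcal S_i$ vanish outside $\mathcal N_i(L)$. Comparing this matrix with $(I+|W|)(I-B)^{-1}$ gives
\[
\epsilon_L\le C\varrho^n+C_n\sup_N\|W-W_L\|_\infty .
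\]
Let $L\to\infty$, using Assumption~\ref{A4}(c), and then let $n\to\infty$. The last claim holds because each row and column of $W_L$ has at most $CL$ nonzero entries.

(c) If $U$ has a density bounded by $C$ on a space of dimension $q$, then
\begin{equation}\label{ball}
\sup_z\E\|U-z\|^{-a}\le C_a\qquad(0<a<q).
\end{equation}
Regular densities remain regular under orthogonal projection and under stacking of independent vectors. Also, $\|A^+\|^2$ is the sum of the inverse squared distances from each column of $A$ to the span of the others.

Let $A_x$ consist of the covariate columns of $A_i$. It is a fixed projection of a matrix whose entries are distinct entries of the $V_l$. In orthonormal coordinates its density is therefore bounded by a product, over columns, of terms $C\exp(-c\|\cdot\|)$. Each distance is the norm of a projection of one column on a space of dimension greater than $q_i$. Integrating first over that column and using \eqref{ball} gives $\E\|A_x^+\|^a\le C_a$.

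In the static model $A_i=A_x$. Since $W=K(I-\Psi W)$,
\[
c\le|w_{i,j(i)}|\le(1+\bar\psi\|W\|_1)\max_l|K_{il}| .
\]
Given the coefficients, choose $l$ with $|K_{il}|\ge c$, and then condition on everything except $\varepsilon_l$. By \eqref{reduced}, $Q_is_i$ is $K_{il}Q_i\varepsilon_l$ plus a constant. So \eqref{ball} bounds the conditional mean of $\hs_i^{-a}$. Hence $(1+\|A_i^+\|)(1+1/\hs_i)$ has bounded moments of every order below $2\nu+3$. H\"older's inequality and (a) give the claim.

In the dynamic model, let $\mathcal G$ be generated by all components of the $\xi_l$ other than the standardised errors of periods $1,\dots,T$. Given $\mathcal G$, the map from the outcomes to the errors of these periods is an affine bijection. The outcomes thus have conditional density proportional to
\begin{equation}\label{density}
\exp\Big(-\frac12\sum_{l=1}^N\sum_{t=1}^T\tau_l\varepsilon_{lt}^2\Big),\qquad
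\varepsilon_{lt}=y_{lt}-\psi_ls_{lt}-\rho_ly_{l,t-1}-x_{lt}'\beta_l-\lambda_l'f_t .
\end{equation}
The precision matrix has bounded spectral norm. So any subvector of the outcomes, given the rest and $\mathcal G$, is normal with covariance at least $cI$.

The windows $\{t-1,t,t+1\}$, $t\in\mathcal T$, are disjoint, so no outcome appears twice in the regression. Let $A_y$ consist of the outcome columns of $A_i$, and put $\kappa_y=\|(M_{A_x}A_y)^+\|$. Apply \eqref{ball} to one outcome column given the others, and then to the dependent variable given the regressors. This gives $\E(\kappa_y^a\mid\mathcal G)\le C_a$ and $\E(\hs_i^{-a}\mid A_i,\mathcal G)\le C_a$. Block inversion gives $\|A_i^+\|\le C(1+\|d_i\|)(1+\|A_x^+\|)(1+\kappa_y)$. Iterated expectations, H\"older's inequality and (a) complete the proof. \hfill$\Box$

\begin{proposition}\label{propA2}
Let $\Phi$ be an entry of $b_i$ or $J_i$, viewed as a function of $(d_i,\eta)$. On the ball of radius $c/\chi_i$ around $(d_i,\eta)$, its derivatives of order $n=0,1,2$ are bounded by $C\chi_i^{\nu+n}$. Moreover, with $\alpha=(2\nu+2)/(2\nu+1)$,
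\[
\|\Delta_l\Phi\|_{(2)}+\|\Delta_l\partial_\eta\Phi\|_{(\alpha)}\le C\Lambda_{il}.
\]
\end{proposition}

\noindent\textbf{Proof.}
Drop the index $i$, and write $\chi=D^2\kappa\varpi$ for the three factors in its definition. The projection $M$ that removes the factors is twice continuously differentiable in $\eta$. In the dynamic model this uses the constant rank condition. The matrix $A$ is $M$ times a linear function of $d$, so its first two derivatives are bounded by $CD$. For small $c$, therefore, $\|A^+\|\le C\kappa$ on the ball. The identities
\[
\partial A^+=-A^+(\partial A)A^++A^+A^{+\prime}(\partial A)'M_A,\qquad
\partial P_A=M_A(\partial A)A^++\{M_A(\partial A)A^+\}'
\]
show that the $n$th derivatives of $A^+$ and of $M-P_A$ are bounded by $C\kappa(D\kappa)^n$ and $C(D\kappa)^n$. The $n$th derivative of the residual vector is then bounded by $C(D^2\kappa)^n$ for $n=1,2$. For small $c$, its norm stays above $\hs/2$ on the ball. So the $n$th derivative of $1/\hs$ is bounded by $C\varpi\chi^n$.

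In the static model, $\Phi$ is a sum of products of one entry of $A^+$, one entry of $d$ and $1/\hs$. In the dynamic model, the products have bounded coefficients and contain at most two entries of $A^+$, two entries of $d$ and four factors $1/\hs$. The product rule gives the first claim.

Let $d^*$ be another value of the data, with corresponding $\chi^*$. For $n=0,1$,
\[
\|\partial_\eta^n\Phi(d,\eta)-\partial_\eta^n\Phi(d^*,\eta)\|\le C(\chi+\chi^*)^{\nu+n+1}\|d-d^*\| .
\]
If $\|d-d^*\|\le c/\chi$, this follows from the mean value theorem. Otherwise, bound the two terms separately and use $1\le\chi\|d-d^*\|/c$. Both $2(\nu+1)$ and $\alpha(\nu+2)$ are below $2\nu+3$. H\"older's inequality and Proposition~\ref{propA1}(a),(c) therefore give the second claim. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:exact}(b).}
All the statistics are integrable by Propositions~\ref{propA1} and \ref{propA2}. Fix $t\in\mathcal T$, and let a superscript $\circ$ denote evaluation at $y_{it}=0$. In \eqref{density}, $y_{it}$ enters only through
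\[
\varepsilon_{it}=\varepsilon_{it}^\circ+y_{it},\qquad \varepsilon_{i,t+1}=\varepsilon_{i,t+1}^\circ-\rho_iy_{it},\qquad \varepsilon_{lt}=\varepsilon_{lt}^\circ-\psi_lw_{li}y_{it}\quad(l\ne i).
\]
No error involves two of the variables $(y_{it})_{t\in\mathcal T}$. Given $\mathcal G$ and all other outcomes, these variables are thus independent and normal. Their variance is $1/\omega_i$, where
\[
\omega_i=\tau_i(1+\rho_i^2)+\sum_l\tau_l\psi_l^2w_{li}^2 ,
\]
and their means are
\[
\frac1{\omega_i}\Big(-\tau_i\varepsilon_{it}^\circ+\tau_i\rho_i\varepsilon_{i,t+1}^\circ+\sum_l\tau_l\psi_lw_{li}\varepsilon_{lt}^\circ\Big).
\]
The expression in parentheses is linear in $f_t$, $f_{t+1}$ and the regressors \eqref{regs}, with coefficients that do not depend on $t$. Let $c_i$ be its coefficient vector on \eqref{regs}. Then
\begin{gather*}
c_i[y_{i,t-1}]=\tau_i\rho_i,\qquad c_i[x_{it}]=\tau_i\beta_i,\qquad c_i[x_{i,t+1}]=-\tau_i\rho_i\beta_i,\\
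c_i[y_{lt}]=\tau_i\psi_iw_{il}+\tau_l\psi_lw_{li}-\sum_{l'}\tau_{l'}\psi_{l'}^2w_{l'i}w_{l'l}.
\end{gather*}

Conditionally, the regression is a classical normal one. So $\hat\pi_i\sim N(c_i/\omega_i,(A_i'A_i)^{-1}/\omega_i)$, and $\omega_i\hs_i^2$ is an independent chi-squared variable with $q_i$ degrees of freedom. The conditional means of $\hs_i^{-2}$ and $\hs_i^{-4}$ are $\omega_i/(q_i-2)$ and $\omega_i^2/\{(q_i-2)(q_i-4)\}$. Hence $\hat\omega_i$, $\hat c_i$ and $\hat S_i$ have conditional means $\omega_i$, $c_i$ and $c_ic_i'$. Taking expectations, and using the independence of $\tau_l$ and $\theta_l$, gives \eqref{dynamic}. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:rel}.}
Apply \eqref{swap} with $l=j$ and $z=s_i-K_{ij}X_j\beta_j-K_{ip}X_p\beta_p$. This gives
\[
\E\big[\{\hat\pi_j(s_i)-\hat\pi_p(s_i)\}/\hs_i\big]=\E\big[(K_{ij}\beta_j-K_{ip}\beta_p)/\hs_i\big].
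\]
The Neumann series gives $W\le K\le W(I-B)^{-1}$ entrywise. Jensen's inequality and Proposition~\ref{propA1} give
\begin{equation}\label{weight}
c\le1/\E\|s_i\|\le\E(1/\hs_i)\le C .
\end{equation}
Neither $K$ nor $\hs_i$ involves $\beta_j$, since $Q_iX_j=0$. So $\beta_{1j}$ may be replaced by $\E(\beta_{1j}\mid\psi_j)$. The first coordinate of the expectation is then at least $c-C[W(I-B)^{-1}]_{ip}$. Average over $i$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Reveal the $\xi_l$ in any fixed order. By Jensen's inequality, the martingale increment of $U$ at $\xi_l$ has norm at most $\|\Delta_lU\|_{(a)}$. For martingale differences $U_l$ and $1\le a\le2$, von Bahr and Esseen (1965) show that $\E|\sum_lU_l|^a\le2\sum_l\E|U_l|^a$. Together with the orthogonality of the increments, this gives, for scalar $U$ and $U^*$,
\begin{equation}\label{mart}
\E|U-\E U|^a\le2\sum_l\E|\Delta_lU|^a,\qquad |\Cov(U,U^*)|\le\sum_l\|\Delta_lU\|_{(2)}\|\Delta_lU^*\|_{(2)} .
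\end{equation}
Proposition~\ref{propA1} supplies the integrability required in Theorem~\ref{thm:exact}, so $\E\zeta_i=0$. By Propositions~\ref{propA1} and \ref{propA2}, $H$ and $J$ are bounded, and
\begin{equation}\label{zeta}
\|\zeta_i\|_{(2+2/\nu)}\le C,\qquad \|\Delta_l\zeta_i\|_{(2)}\le C\Lambda_{il}.
\end{equation}

The smallest singular value of $J$ is bounded away from zero for large $N$. In the static model, $Z_i'X_i=(I_k,0)'$, so
\[
J=\begin{pmatrix}*&N^{-1}\sum_i\E(1/\hs_i)\,I_k\\ J_{21}&0\end{pmatrix},
\]
where $J_{21}$ is the vector in Assumption~\ref{A5}(c). The claim follows from \eqref{weight}, which does not use the sign conditions of Proposition~\ref{prop:rel}. In the dynamic model, $J$ is block triangular after reordering. Its diagonal blocks are $\pm1$ and the matrix in Assumption~\ref{A6}(c).

\medskip
(a) We have $\hat\eta-\eta=O_p(N^{-1/2})$, and $\max_i\chi_i=O_p(N^{1/4})$ because $\E\chi_i^4\le C$. So, with probability tending to one, $\|\hat\eta-\eta\|\le c/\chi_i$ for all $i$. Proposition~\ref{propA2} and Taylor's theorem then give
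\[
\frac1N\sum_im_i(\vartheta,\hat\eta)=\frac1N\sum_im_i(\vartheta,\eta)+\Big\{\frac1N\sum_i\partial_\eta m_i(\vartheta,\eta)\Big\}(\hat\eta-\eta)+O_p(N^{-1}).
\]
Put $\delta_N=N^{1/\alpha-1}=N^{-1/(2\nu+2)}$. By \eqref{mart} with $a=\alpha$ and the bounded column sums of $\Lambda$, the term in braces is $H+O_p(\delta_N)$. The same arguments with $a=2$ give $\hat J=J+O_p(N^{-1/2})$ and $\|\Var(N^{-1/2}\sum_i\zeta_i)\|\le C$. Since $\hat\vartheta-\vartheta=\hat J^+N^{-1}\sum_im_i(\vartheta,\hat\eta)$, the delta method yields
\begin{equation}\label{linear}
\sqrt N(\hat\theta-\theta)=RN^{-1/2}\sum_i\zeta_i+o_p(1)=O_p(1).
\end{equation}

For the central limit theorem, take a fixed linear combination and treat $\zeta_i$ as scalar. Let $\zeta_i^L=\E[\zeta_i\mid\xi_l,\ l\in\mathcal N_i(L)]$ and $U=\sum_i(\zeta_i-\zeta_i^L)$. By Jensen's inequality, $\zeta_i^L$ also satisfies \eqref{zeta}, so $\|\Delta_lU\|_{(2)}\le C$. For given $i$, reveal the units in $\mathcal N_i(L)$ first. Then $\zeta_i-\zeta_i^L$ is the sum of the remaining increments of $\zeta_i$, and
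\[
|\E[(\zeta_i-\zeta_i^L)U]|\le C\sum_{l\notin\mathcal N_i(L)}\Lambda_{il}\le C\epsilon_L .
\]
Summing over $i$ gives $\E U^2\le CN\epsilon_L$.

For fixed $L$, the $\zeta_i^L$ have a dependency graph of degree at most $n_L$ and bounded moments of order $5/2$. Theorem 2.7 of Chen and Shao (2004) concerns centred variables $U_i$ with such a graph whose sum has unit variance. For $2<a\le3$, it bounds the Kolmogorov distance of the sum from $N(0,1)$ by $75\,n_L^{5(a-1)}N\max_i\E|U_i|^a$. Hence $N^{-1/2}\sum_i\zeta_i^L$ is asymptotically normal along any subsequence on which its variance converges. The case of a zero limit follows from Chebyshev's inequality. Letting $L\to\infty$ and using \eqref{linear} proves (a).

\medskip
(b) Let $L=L_N$, so that $n_L=N^{o(1)}$. If $i\not\sim i'$, every unit lies outside $\mathcal N_i(L)$ or outside $\mathcal N_{i'}(L)$. By \eqref{mart} and \eqref{zeta},
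\[
\frac1N\sum_{i\not\sim i'}\|\E\zeta_i\zeta_{i'}'\|\le\frac CN\sum_i\sum_{l\notin\mathcal N_i(L)}\Lambda_{il}\sum_{i'}\Lambda_{i'l}\le C\epsilon_L\to0 .
\]
Since $1/\alpha=1/2+\nu/(2\nu+2)$, H\"older's inequality and \eqref{zeta} give $\|\Delta_l(\zeta_i\zeta_{i'}')\|_{(\alpha)}\le C(\Lambda_{il}+\Lambda_{i'l})$. The sum of these bounds over $i\sim i'$ is at most $Cn_L$. By \eqref{mart}, $N^{-1}\sum_{i\sim i'}\zeta_i\zeta_{i'}'$ differs from its mean by $O_p(n_L\delta_N)=o_p(1)$.

Finally, Proposition~\ref{propA2} gives $\hat H-H=O_p(\delta_N)$. It also gives, simultaneously for all $i$,
\[
\|m_i(\hat\vartheta,\hat\eta)-m_i(\vartheta,\eta)\|\le\chi_i^{\nu+1}O_p(N^{-1/2}).
\]
So $N^{-1}\sum_i\|\hat\zeta_i-\zeta_i\|^2=O_p(\delta_N^2)$. By the Cauchy--Schwarz inequality, replacing $\zeta_i$ by $\hat\zeta_i$ changes the normalised double sum by $O_p(n_L\delta_N)$. As $\hat R-R=o_p(1)$, (b) follows.

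\medskip
(c) For a small vector $z$, multiply the distribution of each $\xi_l$ by the density $1+z'e_l$. This changes the law of $\theta_l$ and preserves the hypotheses of Theorem~\ref{thm:exact}. The value of $\eta$ is unchanged. The new parameter $\vartheta(z)$ is affine in $z$ and satisfies $\varphi(\vartheta(z))=\theta+\Sigma_\theta z$. Theorem~\ref{thm:exact} gives the polynomial identity
\[
\E\Big[m_i(\vartheta(z),\eta)\prod_l(1+z'e_l)\Big]=0 .
\]
Differentiating at zero yields $\E[m_i(\vartheta,\eta)\sum_le_l']=\E[J_i(\eta)]\,\partial_z\vartheta$. Since $h(X_i)$ is independent of the coefficients,
\[
\Cov\Big(RN^{-1/2}\sum_i\zeta_i,\ N^{-1/2}\sum_le_l\Big)=\nabla\varphi(\vartheta)J^+J\,\partial_z\vartheta=\Sigma_\theta .
\]
Therefore $\Sigma_N-\Sigma_\theta=\Var\big(N^{-1/2}\sum_i(R\zeta_i-e_i)\big)$, which is positive semi-definite. If $\Sigma_\theta$ is nonsingular, so is every subsequential limit of $\Sigma_N$. The last claim then follows from (a) and (b). \hfill$\Box$

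\end{document}
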